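\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Computing hypercontractive Schatten norms of positively improving maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nrm}{\|\Phi\|_{S_p\to S_q}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\HC}{\mathcal{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study the power iteration for the $S_p\to S_q$ norm of a positively improving map $\Phi$ between matrix spaces, for $1<p,q<\infty$ and especially for $q>p$. Let $\kappa\in(0,1)$ be an upper bound for the Birkhoff contraction ratio of $\Phi$, and let $\tau=\kappa^2(q-1)/(p-1)$. We prove that if $\tau\le1$, then the iteration computes the norm from every nonzero positive semidefinite starting point. After $k$ steps the relative error is $O(\tau^{2k})$ for $\tau<1$ and $O(1/k)$ for $\tau=1$, with constants that do not depend on the dimensions. If instead the exact Birkhoff ratio gives $\tau>1$, then the iteration has a non-maximizing positive definite fixed point for some rescaling of $\Phi$. Complete positivity is not needed. The main step is a Bonami--Beckner inequality for unital positively improving maps, with the Birkhoff ratio as the noise parameter.

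\section{Introduction}

For a matrix $M$ with nonnegative entries, the norm $\|M\|_{p\to q}=\max\|Mx\|_q/\|x\|_p$ is usually computed by Boyd's power method \cite{Boyd}. The classical theory of this method assumes $q\le p$. Gautier, Hein and Tudisco went beyond that range by using the Birkhoff contraction ratio $\kappa(M)$.

\begin{thm}[Corollary 4.1, \cite{GHT}]\label{thm:ght}
Let $M$ be a nonnegative matrix with $M^TM$ irreducible, and let $1<p,q<\infty$. If $\kappa(M)\kappa(M^T)\frac{q-1}{p-1}<1$, then the power method approximates $\|M\|_{p\to q}$ to arbitrary precision.
\end{thm}

ShahverdiKondori and Chan \cite{SC} carried the method over to a completely positive map $\Phi$ and the norm
$$\nrm=\max_{A=A^\dagger\ne0}f_\Phi(A),\qquad f_\Phi(A)=\frac{\|\Phi(A)\|_q}{\|A\|_p},$$
where $\|\cdot\|_p$ is the Schatten norm. The iteration is
$$A_{k+1}=S_\Phi(A_k),\qquad S_\Phi=J_{p^*}\circ\Phi^*\circ J_q\circ\Phi,\qquad J_p(A)=\frac{A^{p-1}}{\|A\|_p^{p-1}},$$
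with $1/p+1/p^*=1$. Their main theorem (Theorem 3.1 of \cite{SC}) gives convergence to the maximizer when $\Phi^*\Phi$ is fully indecomposable and $S_\Phi$ is a strict contraction of Hilbert's projective metric. To check this hypothesis they bound the contraction ratio of $S_\Phi$ by $\kappa(\Phi)\kappa(\Phi^*)\frac{q-1}{p-1}$. That bound needs $A^{q-1}$ and $A^{p^*-1}$ to be operator monotone, that is, $q\le2\le p$. It is false in general, as we show at the end of the paper. Later Kochanowski, Fawzi and Rouz\'e \cite{KFR} proved that the norm of a completely positive map can be computed efficiently whenever $q\le p$, and that the problem is NP-hard for $p=1<q$. Neither work gives a convergence criterion in terms of $\kappa(\Phi)$ for the hypercontractive range $q>p$.

We prove such a criterion for positively improving maps and all $1<p,q<\infty$. Theorem \ref{thm:main} shows that the iteration computes the norm as soon as
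$$\kappa(\Phi)^2\,\frac{q-1}{p-1}\le1,$$
even though $S_\Phi$ may expand Hilbert's metric by an arbitrarily large factor. The theorem gives dimension-free rates and a stopping rule. Theorem \ref{thm:sharp} shows that the condition is also necessary if one asks for a guarantee that holds for all rescalings $A\mapsto L\Phi(RAR^\dagger)L^\dagger$ of a given $\Phi$. For entrywise positive matrices we recover Theorem \ref{thm:ght}, together with the case of equality.

The proof rests on Theorem \ref{thm:hc}, a hypercontractive inequality with the exponents of Bonami and Beckner \cite{Bonami,Beckner}. Those exponents are known for semigroups of unital qubit channels \cite{King}. For general channels, Gao and Wang \cite{GW} derive hypercontractivity from a bound on a $2\to q$ norm and a spectral gap, with exponents that depend on those two quantities. We obtain the optimal exponents in terms of $\kappa$ by a continuity argument. Hypercontractivity bounds the derivative of $S_\Phi$ at its fixed points, and that bound in turn gives hypercontractivity for slightly better exponents.

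\section{Preliminaries on the cone $H^n_+$ and positive maps}

Let $H^n$ be the space of Hermitian $n\times n$ matrices, with $\inner AB=\tr AB$ and positive semidefinite cone $H^n_+$. For $A,B\succ0$, Hilbert's projective metric is
$$d(A,B)=\log\inf\{b/a:\ aB\preceq A\preceq bB,\ a>0\}.$$
If a monotone norm takes the same value at $A$ and $B$, then $a\le1\le b$, so
\begin{equation}\label{eq:order}
e^{-d(A,B)}B\preceq A\preceq e^{d(A,B)}B.
\end{equation}
Balls of $d$ are convex. Write $\osc=\lambda_{\max}-\lambda_{\min}$. The length $\int\osc(V^{-1/2}\dot VV^{-1/2})$ of a curve $V$ is at least the distance between its ends, with equality for line segments \cite{Nussbaum}.

\begin{defi}
A linear map $\Phi:H^n\to H^m$ is positively improving if $\Phi(A)\succ0$ for every nonzero $A\succeq0$. Its diameter and Birkhoff ratio are
\begin{equation}\label{eq:diam}
\Delta(\Phi)=\max d(\Phi A,\Phi A')=\max\log\frac{\inner B{\Phi A}\inner{B'}{\Phi A'}}{\inner B{\Phi A'}\inner{B'}{\Phi A}},\qquad \kappa(\Phi)=\tanh\frac{\Delta(\Phi)}4,
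\end{equation}
where $A,A',B,B'$ are nonzero and positive semidefinite.
\end{defi}

The maxima exist by compactness, so $\kappa(\Phi)<1$. By the Birkhoff--Hopf theorem, $\kappa(\Phi)$ is the Lipschitz constant of $\Phi$ for $d$ (see \cite{RKW}). It is the same for $\Phi$, for $\Phi^*$ and for all rescalings by invertible $L,R$. One rescaling that we use often is the unital map
$$\Phi_A(Z)=\Phi(A)^{-1/2}\,\Phi(A^{1/2}ZA^{1/2})\,\Phi(A)^{-1/2}\qquad(A\succ0).$$
From now on we fix $\kappa\in(0,1)$ and define $\Delta$ by $\kappa=\tanh(\Delta/4)$.

\begin{defi}
A triple $(\Psi,\rho,\sigma)$ consists of a positively improving map $\Psi$ with $\Psi(I)=I$ and $\kappa(\Psi)\le\kappa$, a density matrix $\sigma\succ0$, and the density matrix $\rho=\Psi^*(\sigma)$. The dimensions are arbitrary. The adjoint triple is $(\Psi^\#,\sigma,\rho)$, where $\Psi^\#(W)=\rho^{-1/2}\Psi^*(\sigma^{1/2}W\sigma^{1/2})\rho^{-1/2}$.
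\end{defi}

Put $\|F\|_{\rho,p}=\|\rho^{1/2p}F\rho^{1/2p}\|_p$. This is nondecreasing in $p$ by H\"older's inequality. The data processing inequality for sandwiched R\'enyi divergences under positive maps \cite{Beigi,MHR} says that every triple satisfies
\begin{equation}\label{eq:dpi}
\|\Psi F\|_{\sigma,p}\le\|F\|_{\rho,p}\qquad(F\succeq0,\ 1<p<\infty).
\end{equation}

A \emph{weight} is an even function $a:\R\to(0,\infty)$ with $a(0)=1$. In an eigenbasis of $\rho$, with eigenvalues $\rho_i$, define
$$N^a_\rho(Z)=\sum_{i,j}\sqrt{\rho_i\rho_j}\;a\Big(\frac12\log\frac{\rho_i}{\rho_j}\Big)|Z_{ij}|^2\qquad(Z\in H^n).$$
We call $Z$ \emph{centered} if $\tr\rho Z=0$. In that case $N_\rho^a(Z+xI)=N^a_\rho(Z)+x^2$. The most important weights are
$$C(t)=\cosh t,\qquad w_p(t)=\frac{\sinh(t/p^*)}{(p-1)\sinh(t/p)}.$$
We have $N^C_\rho(Z)=\tr\rho Z^2$. The form $N^{w_p}_\rho$ comes from the Hessian of the Schatten norm, and is also the Hessian metric of the sandwiched R\'enyi divergence \cite{TF}. Note that $w_2=1$ and $w_{p^*}=1/w_p$. We write $\beta_p=1-2/p$.

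\begin{lemma}\label{lem:w}
Let $1<p\le q<\infty$ and $\delta=\beta_q-\beta_p$.
\begin{enumerate}
\item $1/C\le w_p\le w_q\le C$.
\item $w_q\le w_p\big(\frac{2+C}3\big)^\delta\le w_pC^\delta$ and $w_q\le w_p+\delta C$.
\item If $\omega\preceq b\rho$ for positive definite density matrices $\omega,\rho$, then $N^{w_p}_\omega\le bN^{w_p}_\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t>0$ and $\ell_s(t)=t\coth(st)-1/s=tL(st)$, where $L(z)=\coth z-1/z$. On $(0,\infty)$ the function $L$ takes values in $(0,1)$, and it is concave because $(\sinh z/z)^3\ge\cosh z$. Since $\log w_p=\int_{1/p}^{1/p^*}\ell_s\,ds$, we get
$$0\le\frac{\partial\log w_p}{\partial\beta_p}=\frac{\ell_{1/p}+\ell_{1/p^*}}2\le\ell_{1/2}\le t.$$
Thus $w_p$ increases to $\sinh t/t\le C$ as $p\to\infty$, and $\partial w_p/\partial\beta_p\le\sinh t\le C$. Comparing power series gives $3\sinh t\le t(2+\cosh t)$, which is equivalent to
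$$\ell_{1/2}'(t)=\frac{\sinh t-t}{\cosh t-1}\le\frac{\sinh t}{2+\cosh t}.$$
So $\ell_{1/2}\le\log\frac{2+C}3$. This proves parts 1 and 2.

For part 3, note that $\sqrt x\,w_p(\frac12\log x)=\frac1{p-1}\big(\frac{x-1}{x^{1/p}-1}-1\big)$. This function is operator monotone, because
$$\frac{x^{1/p}-1}{x-1}=\frac{\sin(\pi/p)}\pi\int_0^\infty\frac{s^{1/p}\,ds}{(s+1)(s+x)}.$$
Hence $N^{w_p}_\rho$ is the quadratic form of an operator mean of left and right multiplication by $\rho$. Operator means are monotone and homogeneous \cite{KA}.
\end{proof}

\begin{lemma}\label{lem:interp}
For a complex matrix $\xi$, written in an eigenbasis of a density matrix $\rho\succ0$, let $Q_r(\xi)=\sum_{i,j}\big(\frac{\rho_i+\rho_j}2\big)^{1-2/r}|\xi_{ij}|^2$. Then $Q_r(\xi)\le\|\xi\|_r^2$ for $2\le r\le\infty$, and $Q_r(\xi)\ge\|\xi\|_r^2$ for $1\le r\le2$.
\end{lemma}
\begin{proof}
We have $Q_2(\xi)=\|\xi\|_2^2$ and $Q_\infty(\xi)=\frac12\tr\rho(\xi\xi^\dagger+\xi^\dagger\xi)\le\|\xi\|_\infty^2$. Stein interpolation for the entrywise multipliers $\big(\frac{\rho_i+\rho_j}2\big)^{z/2}$, as maps into $S_2$, gives the first claim. The second is its dual.
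\end{proof}

Taking $r=1$ gives
\begin{equation}\label{eq:l1}
\|Z\|_{\rho,1}^2\le N^{1/C}_\rho(Z)\le N^{w_p}_\rho(Z).
\end{equation}
For a triple and $F\succeq0$, \eqref{eq:order} gives $\Psi F\preceq e^\Delta\tr(\rho F)I$. Splitting $\rho^{1/2}Z\rho^{1/2}$ into positive and negative parts, we obtain
\begin{equation}\label{eq:smooth}
\|\Psi Z\|_\infty^2\le e^{2\Delta}\|Z\|_{\rho,1}^2\le e^{2\Delta}N_\rho^{w_p}(Z).
\end{equation}

\section{Contraction of weighted variances}

\begin{defi}
For weights $a,b$ we write $a\to b$ if $N^b_\sigma(\Psi Z)\le\kappa^2N^a_\rho(Z)$ for every triple and every centered $Z$.
\end{defi}

Give the centered matrices the inner product $\tr\rho^{1/2}Z\rho^{1/2}Z'$. Then $N_\rho^a$ is the form of a positive entrywise multiplier $a_\rho$, and $\Psi^\#$ is the adjoint of $\Psi$. With $T=\Psi/\kappa$, the relation $a\to b$ reads $T^\#b_\sigma T\le a_\rho$, or $\|b_\sigma^{1/2}Ta_\rho^{-1/2}\|\le1$. The relation survives increasing $a$, decreasing $b$, and averaging. It also obeys two further rules.
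\begin{itemize}
\item \emph{Duality.} If $a\to b$, then $1/b\to1/a$. Indeed, every triple is the adjoint of a triple.
\item \emph{Means.} If $a_0\to b_0$, $a_1\to b_1$, and $\varphi>0$ is operator monotone on $(0,\infty)$ with $\varphi(1)=1$, then $a_0\varphi(a_1/a_0)\to b_0\varphi(b_1/b_0)$. This follows from the transformer inequality and the monotonicity of operator means \cite{KA}, as in Petz's work on monotone metrics \cite{Petz}.
\end{itemize}

The goal of this section is $w_p\to w_q$. We begin with a strengthening of Kadison's inequality. For commuting matrices, its first part is a form of Hopf's eigenvalue bound \cite{Hopf}.

\begin{lemma}\label{lem:kad}
We have $C\to C$. Moreover, for the map $\Psi$ of any triple and any Hermitian $Z$, the set of real $x$ with
\begin{equation}\label{eq:kad}
(\Psi Z-xI)^2\preceq\kappa^2\,\Psi\big((Z-xI)^2\big)
\end{equation}
is a nonempty compact interval.
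\end{lemma}
\begin{proof}
Let $Z=\sum z_iP_i$ be the spectral decomposition of a centered matrix. Put $W=\Psi Z$ and $V=\tr\sigma W^2$, and assume $W\ne0$. For Hermitian $E$, let $G(E)$ be the real symmetric $2\times2$ matrix of the quadratic form
$$(\lambda,\mu)\mapsto\tr\sigma(\lambda I+\mu W)E(\lambda I+\mu W).$$
The map $G$ is linear and order preserving, and $G(E)\succ0$ for $E\succ0$. So the matrices
$$G_i=G(\Psi P_i)=\nu_i\begin{pmatrix}1&x_i\\x_i&x_i^2+y_i^2\end{pmatrix},\qquad \nu_i=\tr\rho P_i,\quad y_i>0,$$
satisfy $d(G_i,G_j)\le\Delta$. From $\sum G_i=G(I)$ and $\sum z_iG_i=G(W)$ we read off
$$\sum\nu_ix_i=0,\qquad\sum\nu_i(x_i^2+y_i^2)=V,\qquad\sum\nu_iz_ix_i=V.$$
For $2\times2$ matrices,
$$\cosh\frac{d(G_i,G_j)}2=\frac{\tr G_i^{-1}G_j}{2\sqrt{\det G_i^{-1}G_j}}=1+\frac{(x_i-x_j)^2+(y_i-y_j)^2}{2y_iy_j}.$$
Hence $|x_i-x_j|\le s(y_i+y_j)$, where $s=\sinh(\Delta/4)=\kappa/\sqrt{1-\kappa^2}$. The intervals $[x_i-sy_i,x_i+sy_i]$ meet pairwise, so they have a common point $x$. Therefore
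$$\sum\nu_ix_i^2\le\sum\nu_i(x_i-x)^2\le s^2\Big(V-\sum\nu_ix_i^2\Big),$$
which gives $\sum\nu_ix_i^2\le\kappa^2V$. By Cauchy--Schwarz, $V^2\le\kappa^2V\tr\rho Z^2$. This is $C\to C$.

Now let $Z$ be any Hermitian matrix, $W=\Psi Z$ and $\Gamma=\Psi(Z^2)-W^2$. Inequality \eqref{eq:kad} is equivalent to $(1-\kappa^2)(W-xI)^2\preceq\kappa^2\Gamma$, so its solutions form a compact convex set. The function
$$(x,\sigma)\mapsto\tr\sigma\big[(1-\kappa^2)(W-xI)^2-\kappa^2\Gamma\big]$$
is convex in $x$ and affine in the density matrix $\sigma$. At $x=\tr\sigma W$ it equals the variance of $W$ in $\sigma$ minus $\kappa^2$ times the variance of $Z$ in $\Psi^*\sigma$. This is at most $0$ by the first part, and by continuity when $\sigma$ is singular. The minimax theorem gives one $x\in[-\|W\|_\infty,\|W\|_\infty]$ that works for all $\sigma$.
\end{proof}

\begin{defi}
Let $\kappa\le\gamma\le1$. A pair $(p,q)\in(1,\infty)^2$ is $\gamma$-admissible if $\gamma^2(q-1)\le p-1$. We denote by $\HC(\gamma)$ the statement that $\|\Psi F\|_{\sigma,q}\le\|F\|_{\rho,p}$ for all triples, all $F\succeq0$ and all $\gamma$-admissible $(p,q)$.
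\end{defi}

By \eqref{eq:dpi}, $\HC(1)$ holds. The next lemma turns hypercontractivity on positive matrices into contraction on centered ones. Put
$$h_{\theta_1,\theta_2}(t)=\cosh\big((\theta_1-\theta_2)t\big)\,C(t)^{1-\theta_1-\theta_2}.$$

\begin{lemma}\label{lem:h}
Assume $\HC(\gamma)$. Let $(1/\theta_1,1/\theta_1')$ and $(1/\theta_2,1/\theta'_2)$ be $\gamma$-admissible, with $\theta_1+\theta_2\ge1\ge\theta_1'+\theta_2'$. Then $h_{\theta_1,\theta_2}\to h_{\theta_1',\theta_2'}$.
\end{lemma}
\begin{proof}
Write $a,b$ for the two weights, and put $r=2/(\theta_1+\theta_2)\in[1,2]$ and $r'=2/(\theta_1'+\theta_2')\ge2$. Fix a triple, a centered $Z$ and $\varepsilon>0$. For $0\le s\le\pi$ define
\begin{gather*}
Z_s=(\cos s)I+(\sin s)Z,\qquad\xi_s=\rho^{\theta_1/2}Z_s\rho^{\theta_2/2},\qquad R_s=(\xi_s\xi_s^\dagger+\varepsilon I)^{r/2},\\
F_s=\rho^{-\theta_1/2}R_s^{\theta_1}\rho^{-\theta_1/2},\qquad F_s'=Z_sF_s^{-1}Z_s.
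\end{gather*}
We have $\rho^{\theta_2/2}F_s'\rho^{\theta_2/2}=\xi_s^\dagger R_s^{-\theta_1}\xi_s$. Since $1-r\theta_1/2=r\theta_2/2$, the eigenvalues of this matrix are at most those of $R_s^{\theta_2}$. Therefore
\begin{equation}\label{eq:FF}
\|F_s\|_{\rho,1/\theta_1}\,\|F_s'\|_{\rho,1/\theta_2}\le(\tr R_s)^{\theta_1+\theta_2}=(\tr R_s)^{2/r}.
\end{equation}

Let $\mathcal I_s$ be the interval of Lemma \ref{lem:kad} for the map $\Psi_{F_s}$ and the matrix $F_s^{-1/2}Z_sF_s^{-1/2}$. These intervals are uniformly bounded and have a closed graph in $s$. Also $\mathcal I_\pi=-\mathcal I_0$, because $Z_\pi=-Z_0$ and $F_\pi=F_0$. So the set of $s$ for which $\mathcal I_s$ meets $[0,\infty)$ and the set for which it meets $(-\infty,0]$ are closed and nonempty, and they cover $[0,\pi]$. They must intersect, so $0\in\mathcal I_s$ for some $s$. For this $s$ and $W=\Psi Z_s$, inequality \eqref{eq:kad} becomes
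$$W\,\Psi(F_s)^{-1}\,W\preceq\kappa^2\,\Psi(F_s').$$
Factor
$$\eta=\sigma^{\theta_1'/2}W\sigma^{\theta_2'/2}=\big(\sigma^{\theta'_1/2}\Psi(F_s)^{1/2}\big)\big(\Psi(F_s)^{-1/2}W\sigma^{\theta_2'/2}\big).$$
H\"older's inequality, $\HC(\gamma)$ and \eqref{eq:FF} give
$$\|\eta\|_{r'}^2\le\kappa^2\|\Psi F_s\|_{\sigma,1/\theta_1'}\|\Psi F_s'\|_{\sigma,1/\theta_2'}\le\kappa^2(\tr R_s)^{2/r}.$$
Let $\varepsilon\to0$ along a sequence for which $s$ converges. For the limiting $s$ we get $\|\eta\|_{r'}^2\le\kappa^2\|\xi_s\|_r^2$. Averaging the $(i,j)$ and $(j,i)$ terms shows that $Q_r(\xi_s)=N_\rho^a(Z_s)$, and likewise $Q_{r'}(\eta)=N^b_\sigma(\Psi Z_s)$ with $Q_{r'}$ formed from $\sigma$. By Lemma \ref{lem:interp},
$$\cos^2s+\sin^2s\;N^b_\sigma(\Psi Z)\le\kappa^2\big(\cos^2s+\sin^2s\;N^a_\rho(Z)\big).$$
Since $\kappa<1$, this forces $\sin s\ne0$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:wpq}
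Assume $\HC(\gamma)$. Then $w_p\to w_q$ for every $\gamma$-admissible $(p,q)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:w} we may assume $p\le q$. The pair $(q^*,p^*)$ is also admissible, so by duality we may assume $q\ge2$. Put $u_p(t)=\cosh(\beta_pt)$.

\emph{Case 1: $p\le2\le q$.} Lemma \ref{lem:h} with $\theta_i=1/p$ and $\theta_i'=1/q$ gives $C^{\beta_p}\to C^{\beta_q}$. Comparing with $w_2=1$ in Lemma \ref{lem:w}, we have $w_p\ge C^{\beta_p}$ and $w_q\le C^{\beta_q}$.

\emph{Case 2: $2<p\le q$ and $q\ge3$.} Lemma \ref{lem:h} for the pairs $(p,q)$ and $(p^*,q^*)$ gives $u_p\to u_q$. It also gives $u_p\to u_p$. By duality and $u_p\le u_q$ we get $1/u_p\to1/u_q$. Direct integration shows that $w_p(t)=g_p(\beta_pt)$, where
$$g_p(y)=\int_0^1\big((1-s)e^{y/(p-2)}+se^{-y/(p-2)}\big)^{p-2}\,ds$$
is a power difference mean of $e^y$ and $e^{-y}$ (see \cite{HK}). The integrand is a power mean of order $1/(p-2)$, so $g_p\ge g_q$. Power means of order in $(0,1]$ are operator means, and every operator mean is an average of weighted harmonic means \cite{KA}. Since $q\ge3$, there is thus a probability measure $\nu$ on $[0,1]$ with
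$$g_q(y)=\int\frac{d\nu(s)}{(1-s)e^y+se^{-y}}=\int\frac{d\nu(s)}{b_s\cosh y+(1-b_s)/\cosh y},\qquad b_s=4s(1-s).$$
The second equality follows by averaging over $\pm y$. The last integrand is a weighted harmonic mean of $1/\cosh y$ and $\cosh y$. The rule for means gives $g_q(\beta_pt)\to g_q(\beta_qt)=w_q(t)$, and $w_p(t)\ge g_q(\beta_pt)$.

\emph{Case 3: $2<p\le q<3$.} Write $\beta=\beta_p$ and $\delta=\beta_q-\beta_p$, both less than $1/3$. For $\theta'=\theta-\delta/2$, the pair $(1/\theta,1/\theta')$ is admissible exactly when
$$1+\frac{\delta/2}{\theta'(1-\theta)}\le\gamma^{-2}.$$
The denominator is concave in $\theta$ and takes the same value at $\theta=1/p$ and $\theta=1/q^*$. So all $\theta\in[1/p,1/q^*]$ give admissible pairs. Lemma \ref{lem:h} with $(\theta_1,\theta_2)=(1/p,1/p^*)$ and with $(\theta_1,\theta_2)=(1/2,1/2)$ gives
\begin{equation}\label{eq:two}
u_p\to u_pC^\delta,\qquad1\to C^\delta.
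\end{equation}
Put $r=p-2\in(0,1)$ and $x=t/p$, so that $rx=\beta t$. The identity $\sinh(1+r)x+\sinh(1-r)x=2\sinh x\cosh rx$ gives
\begin{equation}\label{eq:harm}
\frac1{w_p}=\frac{1+r}{2u_p}+\frac{1-r}{2v},\qquad v(t)=\frac{(1-r)\sinh((1+r)x)}{(1+r)\sinh((1-r)x)}\,\cosh rx.
\end{equation}

We claim that $v=\varphi(C)$ with $\varphi$ operator monotone. The function $v$ is even and analytic for $|\operatorname{Im}t|<\pi$. So $\varphi$ is analytic off $(-\infty,-1]$, and it is positive on $(-1,\infty)$. By L\"owner's theorem it suffices to show $0\le\arg v\le\pi$ for $\operatorname{Re}t>0$ and $0<\operatorname{Im}t<\pi$. For such $t$ and $0<s\le1+r$, the argument of $\sinh(sx)$ lies between $s\operatorname{Im}x$ and $\pi/2$. It is nondecreasing in $s$, because
$$z\coth z=1+\sum_{j\ge1}\frac{2z^2}{z^2+j^2\pi^2}$$
has nonnegative imaginary part in the first quadrant. Also $0\le\arg\cosh rx\le r\operatorname{Im}x$. Hence $0\le\arg v\le\pi(1+r)/p+\pi r/p\le\pi$, which proves the claim.

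Now let $t>0$. For $0<s\le1$ and $z=st$ we have $\ell_s'(t)=\coth z-z/\sinh^2z\le\tanh z\le\tanh t$. Since $\log v=\int_{(1-r)/p}^{(1+r)/p}\ell_s\,ds+\log u_p$, it follows that $(\log v)'\le3\beta(\log C)'$. Thus $\varphi(C^{1-\delta})\ge vC^{-3\beta\delta}$. The rule for means, applied to $1\to C^\delta$ and $C\to C$, now gives
$$v\to vC^{\delta-3\beta\delta}.$$
Combine this with the first relation in \eqref{eq:two} through the harmonic mean \eqref{eq:harm}. With $y=C^\beta\ge1$, the result is
$$w_p\to\frac{w_pC^\delta}{1+\chi\,(y^{3\delta}-1)},\qquad\chi=\frac{(1-r)w_p}{2v}=\frac{\sinh((1-r)x)}{2\sinh x\cosh rx}.$$
Here $\chi\le e^{-rx}/(2\cosh rx)\le1/(1+y^2)$, and $y^{3\delta}-1\le3\delta(y-1)$. Moreover
$$\frac{3(y-1)}{1+y^2}\le\frac{2(y^3-1)}{2y^3+1}\le\log\frac{3y^3}{2+y^3}\le\log\frac{3C}{2+C}.$$
The first inequality reduces to $2y^2(y-1)^2+2y^2+2y-1\ge0$. The second is $\log z\ge2\frac{z-1}{z+1}$ for $z\ge1$, and the third uses $y^3\le C$. So $1+\chi(y^{3\delta}-1)\le\big(\frac{3C}{2+C}\big)^\delta$, and $w_p\to w_p\big(\frac{2+C}3\big)^\delta$. The last weight is at least $w_q$ by Lemma \ref{lem:w}.
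\end{proof}

\section{Nonlinear Perron--Frobenius theorem for $\nrm$}

Let $\Phi$ be positively improving with $\kappa(\Phi)\le\kappa$, and let $1<p,q<\infty$. Write $f=f_\Phi$, $S=S_\Phi$ and $\Sigma=\{A\in H^n_+:\|A\|_p=1\}$. For Hermitian $A$ we have $\pm\Phi(A)\preceq\Phi(|A|)$. Comparing diagonal entries in an eigenbasis of $\Phi(A)$ gives $f(A)\le f(|A|)$, so the norm is attained on $\Sigma$. The critical point equation is $\Phi^*J_q\Phi(A)=f(A)J_p(A)$. So, as in \cite{SC}, the critical points in $\Sigma$ are the fixed points of $S$. They are positive definite because $\Phi^*$ is positively improving.

We call a fixed point \emph{attracting} if all orbits that start in some neighborhood of it converge to it.

\begin{lemma}\label{lem:global}
For $A\in\Sigma$ we have
\begin{equation}\label{eq:ascent}
f(A)\le\inner{J_p(SA)}A\,f(SA)\le f(SA),
\end{equation}
and $f(A)=f(SA)$ only if $SA=A$. If every fixed point is attracting, then there is exactly one fixed point, it maximizes $f$, and all orbits converge to it.
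\end{lemma}
\begin{proof}
Let $B=J_q(\Phi A)$ and $\lambda=\|\Phi^*B\|_{p^*}$. Then $\Phi^*B=\lambda J_p(SA)$. So $f(A)=\lambda\inner{J_p(SA)}A$ and $\lambda=\inner B{\Phi(SA)}\le f(SA)$. H\"older's inequality and its equality case give the first claim.

It follows that every maximizer is fixed. Since $\Sigma$ is compact and $S$ is continuous, every orbit has a limit point $X$, and $f(SX)=f(X)$, so $X$ is fixed. If $X$ is attracting, the orbit converges to $X$. The basins of the fixed points are then disjoint open sets covering the connected set $\Sigma$, so there is only one.
\end{proof}

We split $S=P^2$ into half steps. Here $P$ denotes $J_q\circ\Phi$ on $\Sigma$, and $J_{p^*}\circ\Phi^*$ on the positive part of the unit sphere of $S_{q^*}$. Replacing $(\Phi,p,q)$ by $(\Phi^*,q^*,p^*)$ exchanges the two halves and preserves $(q-1)/(p-1)$. Every definition and estimate for one half therefore has a counterpart for the other, and we use the same notation for both.

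A tangent vector to $\Sigma$ at $A\succ0$ has the form $H=A^{1/2}ZA^{1/2}$ with $\tr A^pZ=0$. We write $P_*H$ for its image under the derivative of $P$, and similarly for other maps. In an eigenbasis of $A$, with eigenvalues $a_i$, define
\begin{equation}\label{eq:metric}
|H|^2=\inner H{(J_p)_*H}=\sum_{i,j}\frac{a_i^{p-1}-a_j^{p-1}}{a_i-a_j}|H_{ij}|^2=(p-1)N^{w_p}_{A^p}(Z).
\end{equation}
The first expression is symmetric in $A$ and $J_pA$. So $J_p$ is an isometry for these Riemannian metrics on the spheres of $S_p$ and $S_{p^*}$.

We measure the length of a step by
$$D(A)=d\big(J_p(A),J_p(SA)\big).$$
To each positive definite $A\in\Sigma$ we attach the triple $(\Phi_A,\omega,\sigma)$ with
$$Y=\frac{\Phi A}{f(A)},\qquad\sigma=Y^q,\qquad\omega=\Phi_A^*(\sigma)=\frac{A^{1/2}\Phi^*(Y^{q-1})A^{1/2}}{f(A)}.$$
Then $d(\omega,A^p)=D(A)$, and \eqref{eq:order} gives
\begin{equation}\label{eq:omega}
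e^{-D(A)}A^p\preceq\omega\preceq e^{D(A)}A^p.
\end{equation}

\begin{lemma}\label{lem:der}
Suppose that $N^{w_q}_\sigma(\Psi Z)\le\mu^2N^{w_p}_\rho(Z)$ for all triples and all centered $Z$. Then for both half steps, at every positive definite point $A$,
$$|P_*H|^2\le\mu^2\,\frac{q-1}{p-1}\,e^{D(A)}|H|^2.$$
If also $\mu^2(q-1)<p-1$, then $S$ has a unique fixed point, which maximizes $f$ and attracts all orbits.
\end{lemma}
\begin{proof}
Passing to adjoint triples gives the hypothesis for $(q^*,p^*)$, so it is enough to treat one half. The derivative of $A\mapsto Y$ sends $H$ to $Y^{1/2}\Phi_A(Z_0)Y^{1/2}$, where $Z_0=Z-\tr(\omega Z)I$. Since $J_q$ is an isometry,
$$|P_*H|^2=(q-1)N_\sigma^{w_q}(\Phi_AZ_0)\le\mu^2(q-1)N^{w_p}_\omega(Z_0)\le\mu^2(q-1)N^{w_p}_\omega(Z).$$
Now use \eqref{eq:omega} and part 3 of Lemma \ref{lem:w}. At a fixed point $X$ we have $D(X)=D(PX)=0$, so the derivative of $S$ has norm at most $\mu^2(q-1)/(p-1)$. If this is less than $1$, then $X$ is attracting and Lemma \ref{lem:global} applies.
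\end{proof}

\begin{thm}\label{thm:hc}
Let $(\Psi,\rho,\sigma)$ be a triple, and let $1<p,q<\infty$ satisfy $\kappa^2(q-1)\le p-1$. Then
$$\|\Psi F\|_{\sigma,q}\le\|F\|_{\rho,p}\qquad\text{for all }F\succeq0.$$
Moreover $w_p\to w_q$.
\end{thm}
\begin{proof}
Let $\gamma$ be the infimum of the numbers in $[\kappa,1]$ for which $\HC$ holds. By continuity of the norms in $q$, $\HC(\gamma)$ holds. Suppose that $\gamma>\kappa$. Choose $\gamma'\in(\kappa,\gamma)$ so close to $\gamma$ that
$$\mu^2:=\kappa^2+2e^{2\Delta}\big(1-\gamma'^2/\gamma^2\big)<\gamma'^2.$$
Let $(p,q)$ be $\gamma'$-admissible, and define $\tilde q$ by $\tilde q-1=(\gamma'/\gamma)^2(q-1)$. Then $(p,\tilde q)$ is $\gamma$-admissible, and $0\le\beta_q-\beta_{\tilde q}\le2(1-\gamma'^2/\gamma^2)$. By Lemmas \ref{lem:w} and \ref{lem:wpq} and by \eqref{eq:smooth}, every triple and every centered $Z$ satisfy
$$N_\sigma^{w_q}(\Psi Z)\le N_\sigma^{w_{\tilde q}}(\Psi Z)+(\beta_q-\beta_{\tilde q})\|\Psi Z\|_\infty^2\le\mu^2N^{w_p}_\rho(Z).$$
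Also $\mu^2(q-1)<p-1$. Given a triple, apply Lemma \ref{lem:der} to the map
\begin{equation}\label{eq:resc}
\widetilde\Phi(A)=\sigma^{1/2q}\,\Psi(\rho^{-1/2p}A\rho^{-1/2p})\,\sigma^{1/2q}.
\end{equation}
It satisfies $\widetilde\Phi(\rho^{1/p})=\sigma^{1/q}$ and $\widetilde\Phi^*(\sigma^{1/q^*})=\rho^{1/p^*}$. So $\rho^{1/p}$ is a fixed point with value $1$. By uniqueness it is the maximizer, and $\|\widetilde\Phi\|_{S_p\to S_q}=1$. This proves $\HC(\gamma')$, contradicting the choice of $\gamma$. Hence $\HC(\kappa)$ holds, and Lemma \ref{lem:wpq} gives the last claim.
\end{proof}

We can now prove the main theorem. Below, $c$ denotes positive constants that depend only on $p$, $q$ and $\kappa$, and may change from line to line.

\begin{thm}\label{thm:main}
Let $\Phi:H^n\to H^m$ be positively improving with $\kappa(\Phi)\le\kappa$, where $0<\kappa<1$. Let $1<p,q<\infty$ and suppose that
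$$\tau=\kappa^2\,\frac{q-1}{p-1}\le1.$$
Take any $A_0\in\Sigma$, and put $A_{k+1}=S_\Phi(A_k)$ and $e_k=\log\big(\nrm/f_\Phi(A_k)\big)$.
\begin{enumerate}
\item Every positive definite $A\in\Sigma$ satisfies
$$f_\Phi(A)\le\nrm\le e^{D(A)/p}f_\Phi(A).$$
In particular, every critical point of $f_\Phi$ in $\Sigma$ is a global maximizer.
\item If $\tau<1$, then $f_\Phi$ has a unique critical point $X\in\Sigma$. It is positive definite, $A_k\to X$, and for $k\ge1$
$$d(A_k^{p-1},X^{p-1})\le c\,\tau^k,\qquad e_k\le c\,\tau^{2k}.$$
\item If $\tau=1$, then $e_k\le c/k$ for $k\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
For part 1, let $A'\in\Sigma$ and $F=A^{-1/2}A'A^{-1/2}$. Theorem \ref{thm:hc} gives
$$f(A')=f(A)\|\Phi_AF\|_{\sigma,q}\le f(A)\|F\|_{\omega,p}=f(A)\|F^{1/2}\omega^{1/p}F^{1/2}\|_p.$$
By \eqref{eq:omega} and the L\"owner--Heinz inequality, $\omega^{1/p}\preceq e^{D(A)/p}A$. Since $\|F^{1/2}AF^{1/2}\|_p=\|A'\|_p=1$, part 1 follows. For the rates we need two estimates.

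\emph{A bound on derivatives.} Let $K=\{J_{p^*}(\Phi^*B):0\ne B\succeq0\}$, with the metric $d_K(A,A')=d(J_pA,J_pA')$. This set contains $A_k$ for $k\ge1$ and has diameter at most $\Delta$, so $D\le\Delta$ on $K$. In the coordinates $J_pA$ it is the set of rays of a convex cone. So any two points of a ball of $K$ are joined by a geodesic inside that ball. The half steps map $K$ and its counterpart for $\Phi^*$ into each other.

The length element of $d_K$ is $|H|_d=\osc Z'$, where $(J_p)_*H=V^{1/2}Z'V^{1/2}$ and $V=J_pA$. The matrix $Z'$ is centered for $V^{p^*}$, so $\|Z'\|_\infty\le\osc Z'$. Since $J_p$ is an isometry and $w_{p^*}\le C$, we get $|H|\le c|H|_d$. In the other direction, \eqref{eq:smooth}, \eqref{eq:omega} and Lemma \ref{lem:w} give $|P_*H|_d=\osc(\Phi_AZ)\le c|H|$ on $K$. By Theorem \ref{thm:hc}, Lemma \ref{lem:der} holds with $\mu=\kappa$. The chain rule then gives
\begin{equation}\label{eq:chain}
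|(P^j)_*H|_d\le c\,\tau^{j/2}\exp\Big(\frac12\sum_{i=0}^{j-1}D(P^iA)\Big)|H|_d\qquad(A\in K,\ j\ge1).
\end{equation}
In particular $P$ is $c$-Lipschitz on $K$. Hence $D$ is $c$-Lipschitz, and $D(PA)\le cD(A)$.

\emph{Progress in one step.} Let $A=J_{p^*}(\Phi^*B)\in K$, and let $X\in\Sigma$ be a maximizer. By \eqref{eq:diam},
$$\inner{PX}{\Phi X}\inner B{\Phi A}\le e^\Delta\inner B{\Phi X}\inner{PX}{\Phi A}\le e^\Delta\inner B{\Phi A}f(A).$$
So $f(A)\ge e^{-\Delta}\nrm$. Together with \eqref{eq:order}, this gives $\Phi(U)\preceq e^{2\Delta}\|U\|_p\Phi(A)$ for all $U\succeq0$. Taking $U=|A-A'|$, we find $d(\Phi A,\Phi A')\le2e^{2\Delta}\|A-A'\|_p$ for $A,A'\in K$. Thus
$$D(SA)\le cD(PA)=c\,d(\Phi A,\Phi(SA))\le c\|A-SA\|_p.$$
Let $\bar p=\max(p,2)$. Uniform convexity of Schatten norms \cite{BCL} says that $\|A-A'\|_p^{\bar p}\le c\,(2-\|A+A'\|_p)$ for unit vectors $A,A'$. Since $\|A+SA\|_p\ge1+\inner{J_p(SA)}A$, inequality \eqref{eq:ascent} yields
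\begin{equation}\label{eq:prog}
D(SA)^{\bar p}\le c\log\frac{f(SA)}{f(A)}\qquad(A\in K).
\end{equation}
Along any orbit in $K$, the logarithms on the right add up to at most $\Delta$.

\emph{Part 2.} Uniqueness and convergence follow from Lemma \ref{lem:der}. Choose $l$ with $c\tau^l\le1/4$, where $c$ is the constant in \eqref{eq:chain}. By the Lipschitz bounds there are $\varepsilon,\varepsilon'>0$, depending only on $p,q,\kappa$, with the following property. If $A\in K$ and $D(A)\le\varepsilon'$, then $d_K(A,S^lA)\le\varepsilon/2$, and the exponential factor in \eqref{eq:chain} for $j=2l$ is at most $2$ on the closed $\varepsilon$-ball around $A$.

For such $A$, the map $S^l$ sends this ball into itself and contracts it by the factor $1/2$. The ball contains $X$, since all orbits converge to $X$. So $d_K(S^{jl}A,X)\le2^{-j}\varepsilon$ for all $j$, and the Lipschitz bounds give $\sum_{i\ge0}D(P^iA)\le c$. By \eqref{eq:prog}, every orbit in $K$ reaches a point with $D\le\varepsilon'$ within $c$ steps. Therefore $\sum_{i\ge0}D(P^iA)\le c$ for every $A\in K$. Now \eqref{eq:chain} shows that $S^k$ is $c\tau^k$-Lipschitz on $K$. Hence $d_K(A_k,X)\le c\tau^k$.

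The derivative of $\log f$ at $A\in K$ in the direction $H$ is $\tr\omega Z=\tr(\omega-A^p)Z$. By \eqref{eq:omega} and \eqref{eq:l1}, its absolute value is at most
$$(e^{D(A)}-1)\|Z\|_{A^p,1}\le c\,d_K(A,X)\,|H|_d.$$
Integrating along the geodesic from $X$ to $A_k$ gives $e_k\le c\,d_K(A_k,X)^2\le c\tau^{2k}$.

\emph{Part 3.} Here $q>p$. Suppose first that $p\le2$. Part 1 and \eqref{eq:prog} give $e_{k+1}^2\le c(e_k-e_{k+1})$ for $k\ge1$, and $e_k\le\Delta$. If $e_{k+1}>0$, then $1/e_{k+1}-1/e_k$ is at least $1/\Delta$ when $e_{k+1}\le e_k/2$, and at least $1/(2c)$ otherwise. So $e_k\le c/k$.

If $p>2$, then $q^*<2$. Apply the case just proved to $(\Phi^*,q^*,p^*)$. This map has the same norm as $\Phi$, its iterates are $PA_k$, and $\|\Phi^*(PA_k)\|_{p^*}\le f(A_{k+1})$.
\end{proof}

\begin{corollary}
Let $1<p,q<\infty$. Suppose that $a\inner UAV\preceq\Phi(A)\preceq b\inner UAV$ for all $A\succeq0$, where $U,V\succ0$ and $0<a<b$. If $\big(\frac{b-a}{b+a}\big)^2<\frac{p-1}{q-1}$, then $O(\log(1/\varepsilon))$ iterations give $\nrm$ with relative error $\varepsilon$. The implied constant depends only on $p$, $q$ and $b/a$. For the $S_2\to S_4$ norm the condition is $b/a<2+\sqrt3$.
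\end{corollary}
\begin{proof}
We have $\Delta(\Phi)\le2\log(b/a)$, so $\kappa(\Phi)\le(b-a)/(b+a)$.
\end{proof}

Theorem \ref{thm:main} applies to all rescalings of $\Phi$ at once, since they share the same Birkhoff ratio. In this sense its threshold is exact for every single map.

\begin{thm}\label{thm:sharp}
Let $\Phi$ be positively improving, and let $1<p,q<\infty$ satisfy $\kappa(\Phi)^2(q-1)>p-1$. Then there are invertible $L,R$ such that the power iteration for $\widetilde\Phi(A)=L\Phi(RAR^\dagger)L^\dagger$ has a positive definite fixed point that is not a local maximizer of $f_{\widetilde\Phi}$.
\end{thm}
\begin{proof}
Take $\kappa=\kappa(\Phi)$, and choose $A_\pm,B_\pm\succeq0$ attaining the maximum in \eqref{eq:diam}. Since $e^\Delta=\big(\frac{1+\kappa}{1-\kappa}\big)^2$, we can multiply them by positive scalars so that $\inner{B_i}{\Phi A_j}=(1+ij\kappa)/4$ for $i,j=\pm1$. Put
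$$A=A_++A_-+\varepsilon I,\qquad B=B_++B_-+\varepsilon I,\qquad g=\inner B{\Phi A}.$$
Consider the triple with $\Psi=\Phi_A$ and $\sigma=g^{-1}\Phi(A)^{1/2}B\,\Phi(A)^{1/2}$. Define $Z$ and $W$ by
$$A^{1/2}ZA^{1/2}=A_+-A_-,\qquad\sigma^{1/2}W\sigma^{1/2}=g^{-1}\Phi(A)^{1/2}(B_+-B_-)\Phi(A)^{1/2}.$$
Then $\|Z\|_\infty,\|W\|_\infty\le1$. As $\varepsilon\to0$, we have
$$\tr\rho Z\to0,\qquad\tr\sigma W\to0,\qquad\tr\sigma^{1/2}W\sigma^{1/2}\Psi(Z)\to\kappa.$$
Let $Z_0,W_0$ be the centered versions of $Z,W$. By Lemma \ref{lem:w}, $N^{w_p}_\rho(Z_0)\le1$ and $N^{1/w_q}_\sigma(W_0)\le1$. Cauchy--Schwarz then gives $N^{w_q}_\sigma(\Psi Z_0)\ge\kappa^2-o(1)$.

The map \eqref{eq:resc} is a rescaling of $\Phi$, and its iteration fixes $X=\rho^{1/p}$. By \eqref{eq:metric}, the second derivative of $\log f_{\widetilde\Phi}$ at $X$ in the direction $X^{1/2}Z_0X^{1/2}$ is
$$(q-1)N_\sigma^{w_q}(\Psi Z_0)-(p-1)N^{w_p}_\rho(Z_0).$$
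This is positive for small $\varepsilon$.
\end{proof}

We close by showing that Theorem \ref{thm:main} cannot be obtained by contraction in Hilbert's metric. Let $V=\operatorname{diag}(1/t,1)$, $\Phi_0(A)=VAV$ and $p=q=3$. Up to normalization, $S_{\Phi_0}(A)=(V(VAV)^2V)^{1/2}$. This map sends $A=\operatorname{diag}(t^3,1)$ to $I$. With $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, its derivative sends $A^{1/2}EA^{1/2}$ to $\frac12(t^{1/2}+t^{-1/2})E$. So it expands $d$ by a factor that is unbounded in $t$. Now take $\Phi(A)=\Phi_0(A)+\varepsilon\tr(A)I$ with $\varepsilon$ small, and then take $q>3$ so close to $3$ that $\kappa(\Phi)^2(q-1)<p-1$. By continuity, we obtain completely positive maps with $q>p$ and $\tau<1$ for which the Lipschitz constant of $S_\Phi$ is as large as we like.

Conversely, we do not claim that $\tau\le1$ whenever $S_\Phi$ is a contraction. That case is covered by Lemma \ref{lem:global}, whose proof only needs $\Phi(A)\ne0$ on $\Sigma$: under the hypotheses of Theorem 3.1 of \cite{SC}, every fixed point is positive definite and attracting. We have not proved that the maximizer is unique when $\tau=1$. Also, Theorem \ref{thm:sharp} concerns the power iteration only, and does not say that computing the norm is hard for $\tau>1$.

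\end{document}
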